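# A short convergence proof for MADS with a progressive barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary, self-contained proof of the convergence theorem of Audet and Dennis for mesh adaptive direct search with a progressive barrier. The hypotheses are theirs: an admissible starting point, bounded trial points and, for Clarke stationarity, local Lipschitz continuity and refining directions that are dense in a nonempty hypertangent cone.

A single inequality yields all the stationarity results, for both the objective and the constraint violation. A polygonal path handles infeasible refining subsequences with a feasible limit. Under the external constraint qualification, it shows that a refining direction hypertangent to both the domain and the feasible region produces a feasible trial point. We use no generalized gradients, no mean value theorem, and no continuity theorem for the Clarke derivative.

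**Keywords:** Mesh adaptive direct search, progressive barrier, Clarke stationarity, hypertangent cone, derivative-free optimization.

## 1 Introduction

In [4], Audet and Dennis introduced mesh adaptive direct search (MADS), an extension of pattern search [15, 3] whose poll directions may become dense in the unit sphere. In [5], they added a progressive barrier so that infeasible points could guide the search. The resulting algorithm, MADS-PB, addresses the problem

$$\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in X: c_j(x)\le 0,\ j=1,\dots,m\}, \tag{1}$$

where $X\subseteq\mathbb R^n$ and $f,c_j:X\to\mathbb R\cup\{\infty\}$. A function $h$ measures the violation of the constraints $c_j\le0$.

The main theorem of [5] is the convergence hierarchy of its Section 3.5, which collects its Theorems 3.3, 3.5 and 3.12 and Corollaries 3.4 and 3.6. (Our numbering and comments refer to the 2007 report.) For an admissible start and bounded trial points, it makes three assertions.

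1. A convergent refining subsequence exists.
2. Under Lipschitz and density hypotheses, feasible refining subsequences lead to Clarke stationary points of $f$ over $\Omega$, and infeasible ones to Clarke stationary points of $h$ over $X$.
3. Under a constraint qualification, an infeasible refining subsequence with a feasible limit and a suitable refining direction gives rise to a feasible one.

The barrier has since been carried over to stochastic [11], multiobjective [8], categorical [7] and mesh-free [6] settings.

The established proof of the second assertion has three stages. The Clarke derivative is shown to be nonnegative along refining directions. The Clarke tangent cone is identified with the closure of the hypertangent cone [13]. The inequality is then extended to that closure, which requires a continuity theorem for the constrained derivative [4, Proposition 3.9]. Later analyses still rely on that theorem [10, 14]. The proof of the third assertion in [5] uses generalized gradients and Lebourg's mean value theorem [9, Theorem 2.3.7].

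We replace these arguments by two observations.

- If a failed poll step is translated slightly into the set, it can be compared directly with a step in *any* Clarke tangent direction. This merges the three stages into one estimate (Lemma 3.4).
- A poll step whose direction is near a hypertangent vector is a sum of $n+1$ steps in *fixed* hypertangent directions. Along each of them, the constraint qualification just says that a function of one variable is locally decreasing (Lemma 3.7).

Both have antecedents. Shifting a base point along a hypertangent vector occurs in the proof of [4, Proposition 3.9]. The one fact about sums of tangent vectors that we need, and reprove, is Rockafellar's [13]; see also [9, Section 2.4]. Difference quotients with varying directions are familiar in direct search [16, 2]. Concatenating steps is the classical way to prove that the Clarke derivative is subadditive [9]. For the first assertion we give a compact form of the lattice argument of [15, 3]. Our contribution is to apply these devices directly to the poll steps, so that the intermediate theory is no longer needed.

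Section 2 recalls the algorithm. Section 3 proves the theorem without appeal to any cited result. Section 4 compares the proof with the original.

## 2 The MADS-PB algorithm

The algorithm and assumptions in this section are those of [5].

### 2.1 Constraint violation and incumbents

Let $h(x)=\sum_j\max(c_j(x),0)^2$ on $X$ and $h=\infty$ elsewhere, so that $\Omega=\{h=0\}$. Write $V_k\subseteq X$ for the finite set of points evaluated before iteration $k$, and $h_k^{\max}$ for the barrier parameter. There are two standing assumptions.

**A1:** Some $x_0\in V_0$ satisfies $f(x_0)<\infty$ and $h(x_0)<h_0^{\max}$.

**A2:** The set $V=\bigcup_kV_k$ is bounded.

A pair of values $(h,f)$ *dominates* another if it is no larger in either entry and smaller in at least one. Let $U_k$ consist of the points of $V_k\setminus\Omega$ that are undominated within that set. The feasible and infeasible incumbent sets are

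$$F_k=\operatorname{argmin}\{f(x):x\in V_k\cap\Omega\},\qquad I_k=\operatorname{argmin}\{f(x):x\in U_k,\ h(x)\le h_k^{\max}\}.$$

Let $f_k^F$ be the value of $f$ on $F_k$, and $(h_k^I,f_k^I)$ the value of $(h,f)$ on $I_k$. These values are $\infty$ when the corresponding set is empty.

### 2.2 Iterations and parameter updates

Fix a positive spanning matrix $D=GZ$ with $n_D$ columns, where $G$ is nonsingular and $Z$ is an integer matrix. Iteration $k$ evaluates finitely many points of $X$ on the mesh

$$V_k+\Delta_k^mD\,\mathbb N^{n_D}\ \subseteq\ V_k+\Delta_k^mG\,\mathbb Z^n, \tag{2}$$

where $\Delta_k^m>0$ is the mesh size. An arbitrary SEARCH step comes first. The POLL step then picks a *frame center* $x$ in each nonempty incumbent set. It evaluates the *poll points* $x+\Delta_k^md\in X$, where $d$ ranges over a finite set $D_k(x)\subseteq D\,\mathbb N^{n_D}\setminus\{0\}$ and

$$\Delta_k^m\|d\|\le\Delta_k^p\max\{\|d'\|:d'\text{ a column of }D\}. \tag{3}$$

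Along any infinite set of indices, the poll size $\Delta_k^p$ tends to zero exactly when $\Delta_k^m$ does.

The iteration is *dominating* if it generates a new point that is either feasible with $f<f_k^F$, or infeasible with values dominating $(h_k^I,f_k^I)$. Failing this, it is *improving* if $0<h(y)<h_k^I$ for some $y\in V_{k+1}$. Otherwise it is *unsuccessful*. The poll may be skipped or cut short only in the first two cases.

For a fixed rational $\tau>1$ and integers $w^-\le-1$ and $w^+\ge0$, the next mesh size is $\Delta_{k+1}^m=\tau^{r_k}\Delta_k^m$. The integer $r_k$ lies in $[0,w^+]$, equals $0$, or lies in $[w^-,-1]$ in the three respective cases. The next barrier is

$$h_{k+1}^{\max}=\begin{cases}\max\{h(y):y\in V_{k+1},\ h(y)<h_k^I\}&\text{after an improving iteration,}\\ h_k^I&\text{otherwise.}\end{cases} \tag{4}$$

We record three consequences of these rules.

**P1:** At every iteration, $F_k$ or $I_k$ is nonempty. Once a feasible point has been evaluated, $F_k$ remains nonempty.

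**P2:** The value $h_k^I$ never increases, and each improving iteration strictly decreases it.

**P3:** If $x$ is a frame center of an unsuccessful iteration, then each of its poll points $p$ is evaluated. Moreover, $f(p)\ge f(x)$ if $x,p\in\Omega$, and $h(p)\ge h(x)$ if $x,p\notin\Omega$.

Property P3 is immediate from the definitions. For the others, note that $I_k\ne\emptyset$ exactly when $V_k$ contains a point with $0<h\le h_k^{\max}$. Thus, if $I_k\neq\emptyset$ or iteration $k$ is improving, (4) gives $I_{k+1}\ne\emptyset$ and $h_{k+1}^I\le h_{k+1}^{\max}\le h_k^I$. The last inequality is strict for an improving iteration. In the remaining case $h_k^I=\infty$. This proves P2 and, with A1, P1.

## 3 Convergence analysis

We keep the terminology of [4, 5].

**Definition 3.1** *A sequence $\{x_k\}_{k\in K}$ of frame centers of unsuccessful iterations is a* refining subsequence *if $\Delta_k^p\to0$ along $K$. It is* feasible *or* infeasible *if all its terms are. A vector $v$ is one of its* refining directions *if there are an infinite set $L\subseteq K$ and poll points $p_k=x_k+\Delta_k^md_k\in X$, $k\in L$, with $d_k/\|d_k\|\to v$.*

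Given a refining direction $v$, put $t_k=\Delta_k^m\|d_k\|$ and $w_k=d_k/\|d_k\|$. By (3), along $L$ we have

$$p_k=x_k+t_kw_k,\qquad t_k\downarrow0,\qquad w_k\to v. \tag{5}$$

Here and below, $t_k\downarrow 0$ means that $t_k>0$ and $t_k\to0$.

**Proposition 3.2** *Under A1 and A2, a convergent refining subsequence exists.*

*Proof.* Suppose that $\Delta_k^m\ge\delta>0$ at all unsuccessful iterations. Only these reduce the mesh size, so $\Delta_k^m\ge\min\{\Delta_0^m,\tau^{w^-}\delta\}$ for all $k$. If iteration $k$ generates a new point, then two points of $V$ differ by $\Delta_k^mGz$ with $z\in\mathbb Z^n\setminus\{0\}$, and so $\Delta_k^m\le\|G^{-1}\|\operatorname{diam}V$. At such iterations, $\Delta_k^m/\Delta_0^m$ is therefore one of finitely many powers of $\tau$. Let $q$ be a common denominator of these rationals. Induction on (2) gives

$$V\subseteq V_0+(\Delta_0^m/q)\,G\,\mathbb Z^n,$$

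so the bounded set $V$ is finite. Hence only finitely many iterations are dominating and, by P2, only finitely many are improving. It follows that $\Delta_k^m\to0$, a contradiction.

Thus $\Delta_k^m$, and with it $\Delta_k^p$, tends to zero along some sequence of unsuccessful iterations. These have frame centers by P1, and A2 provides a convergent subsequence. ∎

Let $S\subseteq X$ and let $\hat x$ lie in the closure of $S$. The *hypertangent cone* $T_S^H(\hat x)$ consists of the vectors $u$ for which some $\varepsilon>0$ satisfies

$$y+tw\in S\quad\text{whenever } y\in S\cap B_\varepsilon(\hat x),\ w\in B_\varepsilon(u),\ 0<t<\varepsilon. \tag{6}$$

Equivalently, $y_k+s_ku_k\in S$ for large $k$ whenever $S\ni y_k\to\hat x$, $s_k\downarrow0$ and $u_k\to u$. It is clear from (6) that this set is open and invariant under positive scaling. Since refining directions are unit vectors, they are called *dense* in this cone when their positive multiples are.

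The *Clarke tangent cone* $T_S^{Cl}(\hat x)$ consists of the vectors $v$ such that, whenever $S\ni y_k\to\hat x$ and $s_k\downarrow0$, there are $v_k\to v$ with $y_k+s_kv_k\in S$ for large $k$. It contains $T_S^H(\hat x)$.

As in [5], Lipschitz continuity is understood relative to $X$, and the Clarke derivative is taken in Jahn's form [12]:

$$g^\circ(x;v)=\inf_{\delta>0}\ \sup\left\{\frac{g(y+tv)-g(y)}{t}:\ y\in X\cap B_\delta(x),\ 0<t<\delta,\ y+tv\in X\right\}. \tag{7}$$

We read $\infty-\infty$ as $+\infty$. The point $\hat x$ is *Clarke stationary* for $g$ over $S$ if $g^\circ(\hat x;v)\ge0$ for all $v\in T_S^{Cl}(\hat x)$. This condition does not itself assert that $\hat x\in S$, which is a hypothesis in [5] and is automatic when $S$ is closed.

### 3.1 Feasible refining subsequences: results for $f$

The next definition captures what failed poll steps tell us in the limit.

**Definition 3.3** *A vector $w$ is* blocked *for $g$ on $S$ at $\hat x$ if there are $x_k\to\hat x$, $t_k\downarrow0$ and $w_k\to w$ such that*

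$$x_k\in S,\qquad x_k+t_kw_k\in S,\qquad g(x_k+t_kw_k)\ge g(x_k).$$

Rescaling $t_k$ shows that positive multiples of blocked vectors are blocked.

**Lemma 3.4** *Let $g$ be Lipschitz near $\hat x$ with constant $\lambda$, and let $T_S^H(\hat x)\ne\emptyset$. If $w$ is blocked, then*

$$g^\circ(\hat x;v)\ge-\lambda\|v-w\|\qquad\text{for every }v\in T_S^{Cl}(\hat x). \tag{8}$$

*If the blocked vectors are dense in $T_S^H(\hat x)$, then $\hat x$ is Clarke stationary for $g$ over $S$.*

*Proof.* Fix $v\in T_S^{Cl}(\hat x)$ and $u\in T_S^H(\hat x)$. Then $u+v\in T_S^H(\hat x)$. Indeed, given $S\ni y_k\to\hat x$, $s_k\downarrow0$ and $z_k\to u+v$, choose $v_k\to v$ with $y_k+s_kv_k\in S$. Since $z_k-v_k\to u$, the point $y_k+s_kz_k=(y_k+s_kv_k)+s_k(z_k-v_k)$ lies in $S$ for large $k$.

Take the sequences of Definition 3.3 and put $a_k=x_k+t_ku$. As $u$ and $u+v$ are hypertangent, $a_k$ and $a_k+t_kv$ lie in $S$ for large $k$, and

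$$\begin{aligned}g(a_k+t_kv)-g(a_k)&\ge\big[g(a_k+t_kv)-g(x_k+t_kw_k)\big]+\big[g(x_k)-g(a_k)\big]\\&\ge-\lambda t_k\big(\|u+v-w_k\|+\|u\|\big).\end{aligned}$$

Therefore

$$g^\circ(\hat x;v)\ge-\lambda\big(\|u+v-w\|+\|u\|\big).$$

Scaling $u$ to zero gives (8). Under the density hypothesis, first let $w\to u+v$ through blocked vectors and then scale $u$ to zero. This gives $g^\circ(\hat x;v)\ge0$. ∎

**Theorem 3.5** ([5, Theorem 3.3 and Corollary 3.4]) *Assume A1 and A2. Let a feasible refining subsequence converge to a point $\hat x$ near which $f$ is Lipschitz. Then $f^\circ(\hat x;v)\ge0$ for each of its refining directions $v\in T_\Omega^H(\hat x)$. If its refining directions are dense in $T_\Omega^H(\hat x)\ne\emptyset$, then $\hat x$ is Clarke stationary for $f$ over $\Omega$.*

*Proof.* Let $v\in T_\Omega^H(\hat x)$ be a refining direction. The poll points (5) are feasible for large $k\in L$, so $f(p_k)\ge f(x_k)$ by P3. Thus $v$ is blocked for $f$ on $\Omega$. Lemma 3.4 gives both claims, the first by taking $w=v$. ∎

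### 3.2 Infeasible refining subsequences: results for $h$

The same lemma applies to $h$. The case of interest is an infeasible subsequence, but the proof does not require this.

**Theorem 3.6** ([5, Theorem 3.5 and Corollary 3.6]) *Assume A1 and A2. Let a refining subsequence converge to a point $\hat x\in X$ near which $h$ is Lipschitz. Then $h^\circ(\hat x;v)\ge0$ for each of its refining directions $v\in T_X^H(\hat x)$. If its refining directions are dense in $T_X^H(\hat x)\ne\emptyset$, then $\hat x$ is Clarke stationary for $h$ over $X$.*

*Proof.* By Lemma 3.4, it suffices to show that every refining direction $v\in T_X^H(\hat x)$ is blocked for $h$ on $X$. If $h(\hat x)=0$, use the constant sequences $\hat x$ and $v$ in Definition 3.3. If $h(\hat x)>0$, the points $x_k$ and $p_k$ of (5) are infeasible for large $k\in L$ by continuity, and P3 gives $h(p_k)\ge h(x_k)$. ∎

### 3.3 Descent under the external constraint qualification

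To treat infeasible frame centers converging to a point $\hat x\in\Omega$, Audet and Dennis impose the following condition at $\hat x$.

**A3:** The cone $T_\Omega^H(\hat x)$ is nonempty, and each $u\in T_\Omega^H(\hat x)$ admits an $\varepsilon>0$ such that $h^\circ(x;u)<0$ for all $x\in(X\setminus\Omega)\cap B_\varepsilon(\hat x)$.

The radius $\varepsilon$ depends on $u$, so we will move in only finitely many directions.

**Lemma 3.7** *Let A3 hold at $\hat x\in\Omega$. Let $X\ni x_k\to\hat x$, $t_k\downarrow0$ and $w_k\to v\in T_X^H(\hat x)\cap T_\Omega^H(\hat x)$, and put $p_k=x_k+t_kw_k$. Then for all large $k$, either $p_k\in\Omega$ or $h(p_k)<h(x_k)$.*

*Proof.* Both cones are open, so $v$ is interior to a simplex whose vertices $u_0,\dots,u_n$ lie in both. Choose one $\varepsilon>0$ that serves every vertex in A3, in (6) for $X$, and in (6) for $\Omega$.

For large $k$, write $w_k=\sum_i\alpha_iu_i$ with $\alpha_i>0$ and $\sum_i\alpha_i=1$. The successive steps $t_k\alpha_0u_0,\dots,t_k\alpha_nu_n$ form a polygonal path from $x_k$ to $p_k$ of length at most $t_k\max_i\|u_i\|$. Take $k$ so large that $t_k<\varepsilon$ and the path lies in $B_\varepsilon(\hat x)$. By (6), the path stays in $X$, and if it meets $\Omega$ it stays in $\Omega$ from then on.

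Suppose that $p_k\notin\Omega$. Then the whole path lies in $X\setminus\Omega$. On a segment $\{y+su_i:0\le s\le t_k\alpha_i\}$ of the path, A3 gives $h^\circ(\cdot\,;u_i)<0$ at every point. By (7), the function $s\mapsto h(y+su_i)$ is strictly decreasing in a neighborhood of each point of $[0,t_k\alpha_i]$, and hence on the whole interval by compactness. Thus $h$ strictly decreases along every segment, and $h(p_k)<h(x_k)$. ∎

The proof uses no continuity of $h$, and A3 does not imply any.

**Example 3.8** Let $X=\mathbb R$, with one constraint given by $c(x)=0$ for $x\le0$ and $c(x)=x+2^{\lfloor\log_2x\rfloor}$ for $x>0$. Then $T_\Omega^H(0)=(-\infty,0)$. Since $h(x)-x^2$ is nondecreasing for $x>0$, we have $h^\circ(x;u)\le2xu<0$ whenever $u<0<x$. So A3 holds at $0$, although $h$ jumps at every power of two.

### 3.4 An infeasible refining subsequence with a feasible limit

**Theorem 3.9** ([5, Theorem 3.12]) *Assume A1 and A2. Let an infeasible refining subsequence $\{x_k\}_{k\in K}$ converge to a point $\hat x\in\Omega$ at which A3 holds, and let it have a refining direction $v\in T_X^H(\hat x)\cap T_\Omega^H(\hat x)$. Then the poll points (5) are feasible for all large $k\in L$, and a convergent feasible refining subsequence exists. If $f$ is Lipschitz near its limit $\hat x^F$, then both assertions of Theorem 3.5 hold for that subsequence at $\hat x^F$.*

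*Proof.* By P3, each $p_k$ is evaluated, and $h(p_k)\ge h(x_k)$ if $p_k\notin\Omega$. Lemma 3.7 therefore forces $p_k\in\Omega$ for large $k\in L$. By P1, every sufficiently late iteration in $K$ has a feasible frame center. These iterations are unsuccessful and $\Delta_k^p\to0$ along $K$, so those centers form a feasible refining subsequence. By A2 it has a convergent subsequence, to which Theorem 3.5 applies. ∎

In [5, Theorem 3.12], the Lipschitz hypothesis on $f$ is implicit in the appeal to [5, Theorem 3.3 and Corollary 3.4]. The next example, which is not needed for any proof, shows that it cannot be dropped.

**Example 3.10** Let $X=\mathbb R^2$, $f(a,b)=\sqrt{|b|}-a$ and $c(a,b)=b-1$. Take $V_0=\{(0,0),(0,2)\}$, $h_0^{\max}=\infty$, $D=[I\ \ {-I}]$, $\tau=4$, $\Delta_0^m=1$ and $\Delta_k^p=\sqrt{\Delta_k^m}$.

Iteration $2j$ has mesh size $4^{-j}$ and incumbents $(0,0)$ and $(0,1+4^{-j})$. Poll around them in the directions $(2^j-1,-1)$ and $(0,-1)$, respectively. Both poll points are feasible with $f>0$, so the iteration is unsuccessful, and we divide the mesh size by four. At iteration $2j+1$, let the SEARCH find the dominating point $(0,1+4^{-j-1})$, and keep the mesh size.

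The infeasible centers converge to $(0,1)$, where A3 holds, with the hypertangent refining direction $(0,-1)$. Every feasible refining subsequence is constant at the origin, which is interior to $\Omega$, and has the refining direction $v=(1,0)$. Yet $f^\circ(0;v)=-1$.

### 3.5 The hierarchy of convergence results

We recall the remaining terms from [4]. The function $g$ is *strictly differentiable* at $\hat x$ if $g(y)-g(z)=\nabla g(\hat x)^T(y-z)+o(\|y-z\|)$ as $y,z\to\hat x$. In that case, $\hat x$ is a *Clarke KKT point* over $S$ if $\nabla g(\hat x)^Tv\ge0$ on $T_S^{Cl}(\hat x)$. The *contingent cone* consists of all limits of $(y_k-\hat x)/s_k$ with $y_k\in S$ and $s_k\downarrow0$. Using it in place of $T_S^{Cl}(\hat x)$ defines *contingent* stationary and KKT points. The set $S$ is *regular* at $\hat x$ if the two cones agree.

**Theorem 3.11** ([5, Section 3.5]) *Under A1 and A2, MADS-PB generates a convergent refining subsequence. Under the hypotheses of Theorem 3.9, it generates a feasible one.*

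*Consider any refining subsequence with limit $\hat x$. Let $(g,S)=(h,X)$ or, if the subsequence is feasible, let $(g,S)$ be either $(h,X)$ or $(f,\Omega)$. Suppose that $\hat x\in S$, that $g$ is Lipschitz near $\hat x$, and that the refining directions are dense in $T_S^H(\hat x)\ne\emptyset$. Then, for the minimization of $g$ over $S$, the point $\hat x$ is*

1. *a Clarke stationary point;*
2. *a Clarke KKT point, if $g$ is strictly differentiable at $\hat x$;*
3. *a contingent stationary point, if $S$ is regular at $\hat x$;*
4. *a contingent KKT point, if both conditions hold.*

*Proof.* The existence claims are Proposition 3.2 and Theorem 3.9. Item 1 follows from Theorems 3.5 and 3.6. Under strict differentiability, the quotients in (7) tend to $\nabla g(\hat x)^Tv$, so item 1 gives item 2. Under regularity, items 3 and 4 restate items 1 and 2. ∎

This covers items (ii)–(x) of the hierarchy in [5], whose item (i) is the unbounded case excluded by A2. In its item (iv), we read the Lipschitz hypothesis as applying to $f$, as it does in the corollary summarized there.

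## 4 Discussion

The table shows what each part of the original analysis rests on, and what replaces it.

| Assertion | Route through [4, 5] | Route taken here |
|---|---|---|
| Refining subsequences exist | Quoted from the extreme barrier analysis | The same lattice idea, proved in full with improving iterations included |
| Stationarity for $f$ and $h$ | A limit superior computation, the closure theorem for hypertangent cones, and continuity of the constrained derivative | The estimate of Lemma 3.4 |
| Passage to feasibility | Lipschitz continuity of $h$, generalized gradients, and Lebourg's theorem | Monotonicity along $n+1$ segments |

The shorter route also avoids three steps of the 2007 report that need further justification. The proof of its Theorem 3.3 uses base points that are not shown to lie in $X$, whereas our points $a_k$ lie in $S$ by hypertangency. The proof of its Lemma 3.11 applies A3 to varying directions with a radius chosen for one direction, whereas we use only $n+1$ fixed directions. That proof also deduces Lipschitz continuity of $h$ from A3, which fails in Example 3.8. Lemma 3.7 shows that its conclusion is nevertheless correct.

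Finally, inequality (8) gives information when density fails. In the setting of Theorem 3.5, let $\lambda$ be a Lipschitz constant of $f$ near $\hat x$. Then $f^\circ(\hat x;v)\ge-\lambda\eta$ for every Clarke tangent vector $v$ within distance $\eta$ of a hypertangent refining direction.
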